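# The Price of Statistical Privacy in Every Dimension: Limits of Computational Differential Privacy for $L_p$ Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groce, Katz, and Yerukhimovich (TCC 2011) showed that a computationally private mechanism with output in $\mathbb R^n$, for constant $n$, can be made statistically private with essentially no change in running time or $L_p$ error. Bun, Chen, and Vadhan (TCC 2016) reached $n=O(\log k)$, where $k$ is the security parameter, at the cost of a constant factor in the error.

We give a conversion for every dimension. If the mechanism is private against circuits of size $2^\ell$, where one can always take $\ell=\omega(\log k)$, the error grows by a factor $1+O((n/\ell)^{1/\min(p,2)})$. In logarithmic dimension the factor is thus $1+o(1)$. Assuming subexponentially secure obfuscation and related primitives, we show that this factor is optimal up to $\mathrm{polylog}(k)$, for every $p$ and every polynomially bounded $n$.

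## 1 Introduction

Differential privacy [6] asks that the answer to a query depend only slightly on any one entry of a database. *Computational* differential privacy [13] asks only that no efficient observer detect a larger dependence. When the data is divided between two parties, the relaxation permits much better accuracy [12]. Its value when one server holds all the data is less well understood.

Groce, Katz, and Yerukhimovich [9] proved that it gives no advantage for queries with values in $\mathbb R^n$, provided that $n$ is constant and a moment of the $L_p$ error is polynomially bounded. Adding a negligible amount of noise then yields statistical privacy. Bun, Chen, and Vadhan [2] treated well-behaved metric spaces of doubling dimension $O(\log k)$, including $\mathbb R^n$ with $n=O(\log k)$. They turn a mechanism whose error is at most $\alpha$ with overwhelming probability into a statistically private one with error $O(\alpha)$. To our knowledge these are the strongest general conversions known.

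In the other direction, [2] gives a task that can be solved efficiently only with computational privacy. Under stronger assumptions, Ghazi et al. [8] give one that no statistically private mechanism solves at all. The outputs in these tasks are proofs and circuits, and utility is not measured by a norm.

We ask how much computational privacy can save in $L_p$ error, as a function of the dimension.

### 1.1 Summary of Our Results

Write $\bar p=\min(p,2)$.

1. Our first result keeps the setting of [9]: the error is bounded only in a moment, and $\epsilon$ must be preserved exactly. We raise the dimension from constant to $O(\log k/\log\log k)$, losing a factor $1+o(1)$ in error and a polynomial factor in time (Theorem 1).
2. Our main result holds in every dimension and loses a factor $1+O((n/\ell)^{1/\bar p})$ in error (Theorem 2). This is $1+o(1)$ for $n=O(\log k)$, and even for $n=o(k^c)$ if the mechanism is secure against circuits of size $2^{k^c}$. Under the accuracy hypothesis of [2], the conversion runs the mechanism once and preserves $\epsilon$. With two runs and privacy $2\epsilon$, it needs no hypothesis on the error, and it controls every moment on every database.
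3. Under cryptographic assumptions, there are queries on which every efficient statistically private mechanism loses a factor $n^{1/\bar p}/\mathrm{polylog}(k)$, even if allowed any constant privacy parameter (Theorem 3). In particular, the theorem of [9] fails in some polylogarithmic dimension.

Up to logarithmic factors, a loss of $n^{1/\bar p}$ can also be obtained by adding Gaussian noise to a robust estimate of the answer. The gain in Theorem 2 is the division by $\ell$, together with the leading constant 1. Theorem 3 shows that the exponent cannot be lowered.

**Limitations of our results.** A polylogarithmic gap separates Theorems 2 and 3. Beyond the range of Theorem 1, we pay a factor of two in $\epsilon$ when only a moment bound is available. Unlike [2], we consider only $L_p$ norms. Finally, the query in Theorem 3 is artificial, and its mechanism, though private on all databases, is accurate only on a subset. This suffices for tightness of Theorem 2, which allows any set of databases. It does not determine the best exponent for mechanisms that are accurate on an entire product domain.

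## 2 (Computational) Differential Privacy

For each $k$, let $\mathcal D_k$ be a set of databases of size $\mathrm{poly}(k)$. Databases are *adjacent* if at most one entry differs. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(k)$. As in [9], a given mechanism $f_k$ has outputs in $\mathbb R_k^n$, where $\mathbb R_k=2^{-k}\mathbb Z$.

We assume that $n\le\mathrm{poly}(k)$ and $\epsilon=O(\log k)$, and that parameters given to a mechanism are positive rationals of polynomial length. The exponent $p\ge1$ is a fixed rational or $\infty$. All statements concern sufficiently large $k$.

**Definition 1** *A mechanism $f$ is $(\epsilon,\delta)$-DP if $\Pr[f(D)\in S]\le e^\epsilon\Pr[f(D')\in S]+\delta$ for all adjacent $D,D'$ and all $S$. A family $\{f_k\}$ is $(\epsilon,\mathsf{negl})$-DP if this holds with $\delta$ negligible in $k$.*

**Definition 2** *A family $\{f_k\}$ is $\epsilon$-IND-CDP if, for every efficient $\mathcal A$ and every sequence of adjacent $D_k,D_k'$,*
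$$\Pr[\mathcal A(f_k(D_k))=1]\le e^\epsilon\Pr[\mathcal A(f_k(D'_k))=1]+\mathsf{negl}(k).$$
*It is $\epsilon$-SIM-CDP if there is an $(\epsilon,\mathsf{negl})$-DP family $\{F_k\}$, possibly inefficient, such that $f_k(D_k)$ and $F_k(D_k)$ are computationally indistinguishable for every sequence $D_k$.*

SIM-CDP implies IND-CDP. Our conversions assume the weaker notion, and our separation achieves the stronger one.

**Lemma 1** *If $\{f_k\}$ is $\epsilon$-IND-CDP, there is an integer $\ell=\ell(k)\le k$ with $\ell=\omega(\log k)$ such that, for all adjacent $D,D'$ and all randomized circuits $\mathcal A$ of size at most $2^\ell$,*
$$\Pr[\mathcal A(f_k(D))=1]\le e^\epsilon\Pr[\mathcal A(f_k(D'))=1]+2^{-\ell}.\tag{1}$$

*Proof.* Take the largest $\ell\in\{0,\dots,k\}$ satisfying (1). If $\ell\le c\log k$ infinitely often, the circuits and databases violating (1) for $\ell+1$ contradict Definition 2. ∎

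We call any such $\ell$ a *security level* of $\{f_k\}$. Error is measured as in [9].

**Definition 3** *For a query $q:\mathcal D_k\to\mathbb R^n$ and $v\ge1$, let $\sigma_{p,v}(q,D,f)=\mathbf E\,\|f(D)-q(D)\|_p^v$.*

## 3 Limitations in Nearly Logarithmic Dimension

In low dimension we can estimate a histogram of $f_k(D)$ and sample from it. A heavy tail may occupy too many cells to estimate, so we cap the histogram by a slowly decaying envelope. A small admixture of Laplace noise then hides the estimation error.

**Theorem 1** *Fix $p$, $v\ge1$, and $\epsilon>0$. Let $\gamma=\gamma(k)\in(0,1)$ satisfy $n\log(2n/\gamma)=O(\log k)$. Suppose $\{f_k\}$ is efficient and $\epsilon$-IND-CDP, with $\sigma_{p,v}(q,D,f_k)\le\alpha^v$ for all $D$. Then there is an efficient $(\epsilon,2^{-k})$-DP family $\{\hat f_k\}$ with $\sigma_{p,v}(q,D,\hat f_k)\le(1+\gamma)^v\alpha^v$ for all $D$.*

For $n=O(\log k/\log\log k)$ we may take $\gamma=1/\log k$.

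*Proof.* Rescale so that $\alpha=n/\gamma$. Let $X$ be $f_k(D)$ rounded to $\mathbb Z^n$, and let $P_D$ be its distribution. Then
$$\mathbf E\|X-q(D)\|_p^v\le(1+\gamma/2)^v\alpha^v,\qquad \mathbf E\|X-q(D)\|_\infty\le2\alpha .$$

Let $D'$ be adjacent to $D$. The box of radius $4\alpha$ about $q(D)$ has $P_D$-mass at least $1/2$, so by (1) its $P_{D'}$-mass exceeds $e^{-\epsilon}/4$. By Markov's inequality it meets the box of radius $8e^\epsilon\alpha$ about $q(D')$. Hence
$$\|q(D)-q(D')\|_\infty\le12e^\epsilon\alpha.\tag{2}$$

For $c,y\in\mathbb Z^n$ put $w_{c,T}(y)=e^{-\|y-c\|_1/T}$. Let $Z_T=\sum_yw_{c,T}(y)\le(1+2T)^n$ and $L_{c,T}=w_{c,T}/Z_T$. With $C$ a large constant, set
$$T_0=\frac{56e^\epsilon n\alpha}{\epsilon},\qquad T_1=\frac{2T_0}{\beta_0},\qquad \beta_j=\frac\gamma C\Big(\frac{\alpha}{nT_j}\Big)^v,\qquad \eta=\frac1{3e^\epsilon}\Big(\frac{\epsilon\beta_1}{2Z_{T_1}}\Big)^2 .$$
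Then $1/\eta=(2n/\gamma)^{O(n)}=\mathrm{poly}(k)$.

The mechanism $\hat f_k$ draws an odd number $N=\mathrm{poly}(k)$ of copies of $X$. Let $\tilde P$ be their empirical distribution and $c$ their coordinatewise median. Put $w=w_{c,T_1}$ and $\tau=1-\sum_y\min\{\tilde P(y),w(y)^2\}$. If $\tau>\epsilon\beta_0/2$, it outputs a sample from $\tilde P$. Otherwise it samples from
$$\hat P=(1-\beta_0-\beta_1)\min\{\tilde P,w^2\}+\beta_1L_{c,T_1}+\beta L_{c,T_0},$$
where $\beta=\beta_0+(1-\beta_0-\beta_1)\tau\in[\beta_0,e^{\epsilon/2}\beta_0]$.

We first prove privacy. Call a run *good* if:

- $|\tilde P(y)-P_D(y)|\le\eta$ for all $y$;
- more than half the samples are within $8\alpha$ of $q(D)$ in $L_\infty$;
- the sample mean of $\min\{1,2\|X-q(D)\|_1/T_1\}$ is at most $4n\alpha/T_1+\eta$.

There are $2^{\mathrm{poly}(k)}$ possible values of $X$. By Hoeffding's inequality and a union bound, a suitable $N$ makes a run good with probability $1-2^{-2k}$. In a good run $\|c-q(D)\|_1\le8n\alpha$, and so
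$$\tau\le\sum_y\tilde P(y)(1-w(y)^2)\le20n\alpha/T_1+\eta\le\epsilon\beta_0/2 .$$

Compare any good run on $D$ with any good run on $D'$, marking the latter with primes. By (2), $\|c-c'\|_1\le\epsilon T_0/2$, so $w_{c,T}\le e^{\epsilon/2}w_{c',T}$ for $T\ge T_0$. Applying (1) to the test "$X=y$" gives $\tilde P\le e^\epsilon\tilde P'+3e^\epsilon\eta$. Since $\min\{a,b\}\le\sqrt{ab}$,
$$\min\{\tilde P,w^2\}\le e^\epsilon\min\{\tilde P',w'^2\}+\sqrt{3e^\epsilon\eta}\;w=e^\epsilon\min\{\tilde P',w'^2\}+\tfrac\epsilon2\beta_1L_{c,T_1}.$$
Also $(1+\epsilon/2)L_{c,T_1}\le e^\epsilon L_{c',T_1}$ and $\beta L_{c,T_0}\le e^\epsilon\beta'L_{c',T_0}$. Thus $\hat P\le e^\epsilon\hat P'$ pointwise. Averaging over runs gives $(\epsilon,O(2^{-2k}))$-DP.

We next bound the error. In every run, good or not, the output distribution is at most $\tilde P+\beta_1L_{c,T_1}+e^\epsilon\beta_0L_{c,T_0}$. The first term averages to $P_D$. At least half the samples are as far from $q(D)$ as $c$ is in $L_\infty$, so $\mathbf E\|c-q(D)\|_\infty^v\le2(2\alpha)^v$. A sample from $L_{c,T_j}$ therefore has $v$th moment of error $O((nT_j)^v)$. For large $C$ the total is at most
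$$\big((1+\gamma/2)^v+2\gamma/5\big)\alpha^v\le\big((1+\gamma)^v-\gamma/10\big)\alpha^v .$$
Finally, we implement the sampling to within statistical distance $2^{-2k}$, capping the Laplace noise at $\mathrm{poly}(k)$. The slack in both bounds absorbs this. ∎

## 4 Limitations in Arbitrary Dimension

Like [9] and [2], we now add noise to the output of $f_k$. Those works analyze uniform noise by comparing volumes, at a cost exponential in $n$. We use smooth noise, chosen so that all its translates by a unit vector have small $\chi^2$-divergence from one reference density.

Consider any set $S$, however complex, and the probability that $x$ plus noise lands in $S$. By importance sampling (in the manner of Maurey's empirical method), this function of $x$ is approximated by a sum over a short list of points of $S$. A circuit can store the list, so computational privacy applies to $S$.

The noise must be scaled to the spread of $f_k(D)$. When no bound on the spread is known, we use the distance between two independent outputs. A sample is unlikely to have a close partner unless it lies in a ball of noticeable mass, and a short list of balls covers almost all such samples.

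### 4.1 Statement and Proof of the Main Result

Define
$$\Gamma=\begin{cases}(n/\ell)^{1/\bar p}&\text{if }n\ge\ell,\\ 2^{-\ell/(64n)}&\text{if }n<\ell.\end{cases}$$
In both cases $\Gamma=O((n/\ell)^{1/\bar p})$. Constants in $O(\Gamma)$ depend only on $p$.

**Theorem 2** *Let $\{f_k\}$ be an efficient $\epsilon$-IND-CDP mechanism with outputs in $\mathbb R^n$ and security level $\ell$.*

1. *Suppose $\Pr[\|f_k(D)-q(D)\|_p>\alpha]\le\mathsf{negl}(k)$ for all $D$. Then there is an efficient $(\epsilon,\mathsf{negl})$-DP mechanism that runs $f_k$ once and adds noise whose $L_p$ norm is always $O(\Gamma)\,\alpha$.*
2. *With no assumption on accuracy, there is an efficient $(2\epsilon,\mathsf{negl})$-DP mechanism $\{\hat f_k\}$ that runs $f_k$ twice and satisfies, for all $q$, $D$, and $v\ge1$,*
$$\sigma_{p,v}(q,D,\hat f_k)^{1/v}\le(1+O(\Gamma))\,\sigma_{p,v}(q,D,f_k)^{1/v}+O(\Gamma)\,2^{-k}.$$

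*Proof.* The noise is supplied by the following lemma, proved in Appendix A.

**Lemma 2** *There is a scale $s\in[2^{-k},\mathrm{poly}(k)]$ for which the following holds. Let $Z\in\mathbb R^n$ have independent coordinates with density proportional to $e^{-|z/s|^p}$, or to $\max\{0,1-|z/s|\}^2$ if $p=\infty$. Let $\kappa$ be the density of $Z$. Then $\|Z\|_p=O(\Gamma)$ except with probability $e^{-\ell}$. Moreover, there is a probability density $\psi$, with expected norm $\mathrm{poly}(k)$, such that*
$$\int\frac{\kappa(y-u)^2}{\psi(y)}\,dy\le2^{\ell/8}\qquad\text{whenever }\|u\|_p\le1 .$$

Both mechanisms draw $x\leftarrow f_k(D)$ and choose a scale $r$. In part 1, $r=\alpha$. In part 2, the mechanism draws an independent $x'\leftarrow f_k(D)$ and computes from $x,x'$ a power of two $r$ with
$$r/4\le\max\{\|x-x'\|_p,2^{-k}\}\le r.$$

The *ideal output* is $x+rZ$. The actual mechanism rounds $rZ$ to the nearest point of $\mathbb R_k^n$, which at most doubles each coordinate. It samples this rounded noise to within statistical distance $2^{-k}$, and replaces it by $0$ if its norm exceeds a suitable constant times $\Gamma r$. The actual output is thus negligibly close to a post-processing of the ideal one.

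The noise always has norm $O(\Gamma)r$. This is the error bound of part 1. The bound of part 2 follows from $\|x-x'\|_p\le\|x-q(D)\|_p+\|x'-q(D)\|_p$ and Minkowski's inequality.

It remains to show that the ideal output is private. Fix adjacent $D,D'$, and let $Q,Q'$ be the corresponding distributions of $(x,r)$. No negligible function below depends on this choice. Say that a ball $(c,\rho)$ *covers* $(x,r)$ if $r=\rho$ and $\|x-c\|_p\le\rho$.

**Lemma 3** *Some list of at most $2^{\ell/8}$ balls covers $(x,r)$ except with negligible probability, under both $Q$ and $Q'$.*

*Proof.* In part 1, take $(q(D),\alpha)$ and $(q(D'),\alpha)$.

In part 2, $r$ has $\mathrm{poly}(k)$ possible values. Draw $B=\lceil2^{\ell/16}\rceil$ centers independently from $f_k(D)$, and pair each with every possible value $\rho$. Let $\mu_\rho(x)=\Pr[\|f_k(D)-x\|_p\le\rho]$. Given $x$, we have $r=\rho$ with probability at most $\mu_\rho(x)$. So the probability that $r=\rho$ and $(x,r)$ is uncovered is at most
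$$\mathbf E\big[\mu_\rho(x)(1-\mu_\rho(x))^B\big]\le1/B .$$
Some choice of centers therefore leaves $Q$-mass at most $\mathrm{poly}(k)/B$ uncovered. Do the same for $D'$ and join the two lists. ∎

Let $\Psi$ be the average of the densities $\rho^{-n}\psi((y-c)/\rho)$ over the list, and let $\kappa_{x,r}$ be the density of $x+rZ$. For covered $(x,r)$, Lemma 2 and a change of variables give
$$\int\kappa_{x,r}(y)^2/\Psi(y)\,dy\le2^{\ell/8}\cdot2^{\ell/8}.\tag{3}$$

Fix a measurable $S\subseteq\mathbb R^n$, and put $g(x,r)=\Pr[x+rZ\in S]$. Draw $y_1,\dots,y_N$ independently from $\Psi$, where $N=\lceil2^{\ell/2}\rceil$, and define
$$\tilde g(x,r)=\min\Big\{1,\ \frac1N\sum_{j:\,y_j\in S}\frac{\kappa_{x,r}(y_j)}{\Psi(y_j)}\Big\}.$$
For covered $(x,r)$, the second entry has mean $g(x,r)$ and, by (3), variance at most $2^{-\ell/4}$. Hence $\mathbf E|\tilde g(x,r)-g(x,r)|\le2^{-\ell/8}$. By Lemma 3 and Markov's inequality, with probability at least $1/2$ over the $y_j$,
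$$\mathbf E_Q|\tilde g-g|+\mathbf E_{Q'}|\tilde g-g|\le\mathsf{negl}(k).\tag{4}$$

With probability $1-o(1)$, all the $y_j$ lie in a box of radius $2^{\mathrm{poly}(k)}$ about the origin. That box has volume $2^{\mathrm{poly}(k)}$, so with probability $1-o(1)$ they also satisfy $\Psi(y_j)\ge2^{-\mathrm{poly}(k)}$. Fix points with these properties and (4).

The explicit function $\kappa_{x,r}$ has supremum and Lipschitz constant at most $2^{\mathrm{poly}(k)}$. A circuit that stores the $y_j\in S$ and their weights to $\mathrm{poly}(k)$ bits can therefore accept with probability $\tilde g(x,r)\pm2^{-k}$. Its size is $N\cdot\mathrm{poly}(k)\le2^\ell$.

In part 1 we apply (1) to this circuit and set $\hat\epsilon=\epsilon$. In part 2 we apply (1) twice, replacing one sample while the other is hardwired, and set $\hat\epsilon=2\epsilon$. Since $e^{\hat\epsilon}\le\mathrm{poly}(k)$, (4) yields
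$$\mathbf E_Q\,g\le\mathbf E_Q\,\tilde g+\mathsf{negl}(k)\le e^{\hat\epsilon}\,\mathbf E_{Q'}\tilde g+\mathsf{negl}(k)\le e^{\hat\epsilon}\,\mathbf E_{Q'}g+\mathsf{negl}(k).$$
The outer expectations are the probabilities that the ideal output lies in $S$, and the negligible terms do not depend on $S$. ∎

**The case of constant dimension.** If $n$ is constant and $\sigma_{p,v}$ is polynomially bounded, Markov's inequality lets us apply part 1 with $\alpha=2^{\lceil\ell/(128n)\rceil}$. The noise is then negligible, which recovers the main theorem of [9].

## 5 Tightness of the Main Result

We use the following assumption. Here *subexponential* security means that, for some $c_0>0$, circuits of size $2^{k^{c_0}}$ have advantage at most $2^{-k^{c_0}}$.

**Assumption 1** *There exist:*

- *a subexponentially secure one-way function;*
- *a subexponentially secure indistinguishability obfuscator, that is, an efficient compiler that preserves a circuit's function exactly and makes equivalent circuits of equal size indistinguishable;*
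- *a one-message proof system for NP, with perfect completeness and soundness, in which proofs made from different witnesses are computationally indistinguishable (a NIWI).*

NIWIs follow from obfuscation and one-way permutations [1]. The one-way function gives two further tools with subexponential security. One is a length-tripling pseudorandom generator $G$ [10]. The other is a puncturable pseudorandom function (see [16]): a key punctured at a polynomial-size set evaluates the function off that set, and leaves the values on it pseudorandom.

**Theorem 3** *Fix $p$ and $\epsilon>0$. Under Assumption 1 there is a constant $c$ such that the following holds whenever $\log^ck\le n\le\mathrm{poly}(k)$. There are an efficient query $q$ with values in $\mathbb R^n$, an efficient mechanism $\{f_k\}$ that is $\epsilon$-SIM-CDP on all databases of a given size, a set $\mathcal H_k$ of such databases, and $\alpha\ge1$, such that:*

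1. *For $D\in\mathcal H_k$, we always have $\|f_k(D)-q(D)\|_p\le\alpha$.*
2. *If $M$ is efficient and $(\epsilon',\mathsf{negl})$-DP on $\mathcal H_k$ for a constant $\epsilon'$, then for some $D\in\mathcal H_k$,*
$$\Pr\big[\|M(D)-q(D)\|_p\ge\alpha\,n^{1/\bar p}/\log^ck\big]=1-o(1).$$

In the construction, the database encodes a bit vector $a$. The mechanism walks down a tree by giving noisy answers to counting queries on $a$. An obfuscated program then returns a hidden vector $z$, plus one Gaussian fingerprint for each node visited. Any accurate estimate of $z$ carries a detectable fingerprint from every small cut of the tree. A detected leaf exposes a commitment to a bit of $a$. If no leaf is detected, the detected nodes expose enough answers to reconstruct $a$.

Several ingredients are borrowed. Pairing two commitments with a witness-indistinguishable proof follows [2]. The validity test follows [5], and the commitments are Naor's [14]. Tracing arguments for privacy go back to [7, 3] and are combined with obfuscation in, for example, [11]. We use a score in the style of Tardos [17], padding as in [15], punctured programs [16], and reconstruction in the spirit of [4].

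### 5.1 The Construction

Let $\lambda\ge\log^2k$ be a power of $\lceil\log k\rceil$ large enough that $G$, on $\lambda$-bit seeds, fools circuits of size $\mathrm{poly}(k)$ up to $\mathsf{negl}(k)$. Set
$$d=6\lambda,\quad W=\lceil(d+1)\lambda/\epsilon\rceil,\quad\Delta=12W+2,\quad m=(8\Delta^2)^4,$$
$$J=3m\Delta,\quad K=J\Delta,\quad n_0=(200dm^2K)^2 .$$
All of these are $\mathrm{polylog}(k)$, so we may assume $n\ge3n_0$. Let $n'=n/3$ if $p\ge2$, and $n'=n_0$ otherwise. Put
$$R=\lfloor\sqrt{n'}/(100mK)\rfloor\ge dm,\qquad H=nR/n'\ge3R .$$

**The tree.** A *node* is a sequence $\nu=((b_1,u_1),\dots,(b_j,u_j))$ with $j\le d$, bits $b_i$, and integers $u_i\in[-m,2m]$. There are at most $2^m$ nodes. A node of length $d$ is a *leaf*, and its bits form two strings $c_1,c_2\in\{0,1\}^{3\lambda}$.

A *header* consists of:

- strings $vk_{i,b}\in\{0,1\}^{3k}$ and $\rho_{i,b}\in\{0,1\}^{3\lambda}$, for $(i,b)\in[m]\times\{0,1\}$;
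- a polynomial $\xi$ of degree less than $J$ over $GF(2^m)$, viewed as a map from nodes to $\{0,1\}^m$;
- a circuit $\mathsf C$ of a fixed polynomial size, with output in $\mathbb R_k^n$.

A *token* for $(i,b)$ is a $G$-preimage of $vk_{i,b}$. A *commitment* to $(i,b)$ is a string $G(s)\oplus\rho_{i,b}$ with $s\in\{0,1\}^\lambda$. For uniform $s$ it hides $(i,b)$, whatever the header. A node is *$w$-consistent* with $a\in\{0,1\}^m$ if $|u_i-\langle\xi(\nu_{<i}),a\rangle|\le w$ for all $i$. Here $\nu_{<i}$ is the prefix of length $i-1$, and the inner product is over $\mathbb Z$.

A leaf is *admissible* if both of the following hold.

- (A) It is $W$-consistent with some $a$ such that $(i,a_i)$ has a token for at least $m-2W$ positions $i$.
- (B) For some $h\in\{1,2\}$, the string $c_h$ is a commitment to a pair $(i,b)$ that has a token and satisfies $i\equiv h\pmod2$.

This is an NP statement that does not involve $\mathsf C$.

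**The mechanism.** A database has $m$ rows, each holding a header, a bit $a_i$, and a $k$-bit string. Let $e_0,\dots,e_d$ be independent integers in $[-W,W]$, with $\Pr[e_j=t]$ proportional to $e^{-\epsilon|t|/(d+1)}$ (up to sampling error $2^{-k}$). The mechanism $f_k$ proceeds as follows.

1. Select the most frequent header, breaking ties lexicographically. Let $V$ be the set of rows $i$ holding this header and a token for $(i,a_i)$. Reset $a_i=0$ for $i\notin V$. If $m-|V|+e_0>W$, output $0$.
2. For $h=1,2$, let $c_h$ be a random commitment to $(i,a_i)$, for the first $i\in V$ with $i\equiv h\pmod 2$.
3. Form the leaf $\nu$ with bits $c_1c_2$ and answers $u_j=\langle\xi(\nu_{<j}),a\rangle+e_j$.
4. Compute a NIWI proof $\pi$ that $\nu$ is admissible, using $h=1$. Output $\mathsf C(\nu,\pi)$.

Passing step 1 implies $|V|\ge m-2W$, so the later steps are well defined. If $|V|=m$, step 1 always passes. Let $q(D)$ be the output of $f_k(D)$ on all-zero coins.

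**Lemma 4** *The family $\{f_k\}$ is $\epsilon$-SIM-CDP.*

*Proof.* Let $F_k$ differ from $f_k$ in two ways. Its $c_h$ commits to the first pair of the right parity for which a token exists. Its proof uses the lexicographically first witness.

Fix $D$, and give those pairs and tokens to the reduction as advice. We pass from $f_k(D)$ to $F_k(D)$ in four steps: change $c_2$; switch the witness to $h=2$; change $c_1$; switch to the first witness. The first and third steps are indistinguishable by hiding, since the opening concerned is unused. The other two are indistinguishable by witness indistinguishability.

Now take adjacent databases. If neither has $|V|\ge m-2W$, then $F_k$ outputs $0$ on both. Otherwise they select the same header. Given that header, $F_k$ uses the data only through $d+1$ adaptively chosen noisy queries of sensitivity 1. Each is $(\epsilon/(d+1),\mathsf{negl})$-DP, because $\Pr[e_j=W]\le e^{-\lambda}+2^{-k}$. Basic composition finishes the proof. ∎

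**The hard databases.** A random *setup* is generated as follows. Choose tokens $t_{i,b}$, the strings $\rho_{i,b}$, and $\xi$ uniformly, and let $vk_{i,b}=G(t_{i,b})$. Choose $z$ uniformly from $[-H,H]^n$. For each non-root node $\nu$, use the value of a puncturable pseudorandom function at $\nu$ as coins to sample $g(\nu)\in\mathbb R^n$, with independent standard normal coordinates clipped to $[-m,m]$. Both $z$ and $g(\nu)$ are rounded down to $\mathbb R_k^n$ and sampled to within statistical distance $2^{-k}$.

Write $\mathrm{clip}_R$ for coordinatewise clipping to $[-R,R]$. Let $\mathsf C$ obfuscate the (suitably padded) program that outputs $0$ unless $\pi$ proves $\nu$ admissible, and otherwise outputs
$$\mathrm{clip}_R\Big(z+\sum_{j=1}^dg(\nu_{\le j})\Big).$$

For $a\in\{0,1\}^m$, row $i$ of $D(a)$ holds this header, $a_i$, and $t_{i,a_i}$. Flipping a bit of $a$ gives an adjacent database. Let $\mathcal H_k$ contain all $D(a)$, for all setups in which at most $4n'$ coordinates have $|z_i|<2R$. The expected number of such coordinates is about $2n'$, so a setup qualifies with probability $1-o(1)$.

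### 5.2 Proof of Theorem 3

If $|z_i|\ge2R$, coordinate $i$ of $f_k(D(a))$ is always $R\,\mathrm{sgn}(z_i)$. Every other coordinate varies by at most $2dm$. Part 1 therefore holds with $\alpha=2dm(4n')^{1/p}$.

For part 2, run $M$ on $D(a)$, with a random setup and uniform $a$. Call the run *accurate* if its $L_p$ error is at most $Rn^{1/p}/8$. We have
$$\frac{Rn^{1/p}}{8\alpha}\ge\frac{(n')^{1/2-1/p}\,n^{1/p}}{\mathrm{polylog}(k)}\ge\frac{n^{1/\bar p}}{\mathrm{polylog}(k)},$$
so it suffices to show that the run is accurate with probability $o(1)$. Put $y=\mathrm{clip}_R(M(D(a)))/R$. From now on, *consistent* means $3W$-consistent.

Call $a,a'$ *far* if their Hamming distance is at least $\sqrt m$. Call a node *shared* if it is consistent with both. Let $B(a,a')$ consist of the shared leaves, together with the children of shared nodes that are consistent with $a$ but not with $a'$. Every leaf consistent with $a$ has exactly one prefix (possibly itself) in $B(a,a')$.

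**Lemma 5** *With probability at least $1-2^{-m}$ over $\xi$, all far pairs satisfy $|B(a,a')|\le K$.*

*Proof.* A node has at most $\Delta$ children consistent with $a$. It therefore suffices to show that at most $J$ internal nodes are shared.

A node $\nu$ has a shared child only if $|\langle\xi(\nu),a-a'\rangle|\le6W$. For uniform $\xi(\nu)$, this inner product is a shifted binomial with at least $\sqrt m$ fair trials. The event thus has probability at most $\Delta m^{-1/4}=1/(8\Delta)$.

Visit the shared internal nodes in breadth-first order. The first $J$ values of $\xi$ revealed are independent and uniform. If there are more than $J$ such nodes, at least $J/\Delta=3m$ of the first $J$ have a shared child. This has probability at most $\binom J{3m}(8\Delta)^{-3m}\le2^{-3m}$. Take a union bound over the at most $4^m$ pairs. ∎

We next determine what $M$ can learn from $\mathsf C$. Let $T_a$ be the set of prefixes of those leaves that are consistent with $a$ and in which some $c_h$ is a commitment to a pair $(i,a_i)$ with $i\equiv h\pmod 2$.

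**Lemma 6** *Fix $a,\rho,\xi$, and a set $B$ of at most $K$ non-root nodes. In each case below, efficient tests have advantage $2^{-k^{\Omega(1)}}$ in distinguishing $(y,z,(g(\nu))_{\nu\in B})$ from an ideal triple. In the ideal triple, these $g(\nu)$ are sampled with truly random coins, and $y$ is computed from independent coins and the stated view alone.*

1. *If $B\cap T_a=\emptyset$, the view is $z$.*
2. *If each leaf of $T_a$ has exactly one prefix in $B$, the view is $(z+g(\nu))_{\nu\in B}$.*
3. *If $B=\emptyset$, the view is $\mathrm{clip}_{2R}(z)$.*

*Proof.* The tokens $t_{i,1-a_i}$ do not appear in $D(a)$, so we may replace each $vk_{i,1-a_i}$ by a uniform string. Except with probability $m2^{-2k}$, none of these has a preimage. By soundness, the program then outputs $0$ on all leaves outside $T_a$.

Puncture the key at $B$ and hardwire the values $g(\nu)$ for $\nu\in B$. The function is unchanged, so obfuscation hides this step. By security of the punctured key, we may then sample those values with true randomness.

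In case 1 the hardwired values are never used. In case 2 they and $z$ are used only through the sums $z+g(\nu)$. In case 3, clipping $z$ at $2R$ changes no output, because $dm\le R$. In each case we finish by obfuscating an equivalent program built from the view and the remaining independent randomness. ∎

In an ideal triple we may treat $z$ and $g$ as exactly uniform and Gaussian. To see this, take exact $\tilde z,\tilde g$ and set $z=\lfloor\tilde z\rfloor$ and $g=\lfloor\tilde z+\tilde g\rfloor-z$, rounding to $\mathbb R_k$. This gives the right distribution up to distance $\mathrm{poly}(k)(2^{-k}+e^{-m^2/2})=o(e^{-2m})$, and each view is a function of its exact counterpart. Except with probability $\mathrm{poly}(k)2^{-k}$, the sums below change by at most $\mathrm{poly}(k)2^{-k}$, which does not affect our estimates.

Let $\chi$ equal $1$ on $[-2R,2R]$, vanish outside $[-3R,3R]$, and be linear in between. Define
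$$S_\nu=\sum_iy_i\,\chi(z_i)\,g_i(\nu).$$
Call a non-root node *accused* if $S_\nu>2m\sqrt{n'}$. The accused set is determined by the setup and the output of $M$.

**Lemma 7** *Except with probability $o(1)$, every accused node lies in $T_a$ and, if the run is accurate, $B(a,a')$ contains an accused node for every $a'$ far from $a$.*

*Proof.* Fix $a,\rho,\xi$, and take a nonempty $B$ as in case 1 or 2 of Lemma 6. In the respective cases put
$$U_i=\chi(z_i)\sum_{\nu\in B}g_i(\nu)\qquad\text{and}\qquad U_i=\chi(z_i)\sum_{\nu\in B}g_i(\nu)+\chi'(z_i).$$

In the ideal triple, the $U_i$ are independent given the view and have conditional mean zero. This is clear in case 1. In case 2, given $x_\nu=z_i+g_i(\nu)$ for $\nu\in B$, the density of $z_i$ on $[-H,H]$ is proportional to $\Lambda(t)=\exp(-\sum_\nu(x_\nu-t)^2/2)$. The conditional mean of $U_i$ is then proportional to $\int_{-H}^H(\chi\Lambda)'=0$.

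Let $\theta=1/\sqrt{|B|n'}$. The variable $U_i$ vanishes unless $|z_i|\le3R$, an event of probability $3n'/n$. On that event $\theta|U_i|\le(|N_i|+1)/\sqrt{n'}$, where $N_i$ is standard normal and independent of $z_i$. Hence $\mathbf E[\theta^2U_i^2e^{\theta|U_i|}]=O(1/n)$.

Condition on the view and on $y$, and use $e^t\le1+t+t^2e^{|t|}$ and $|y_i|\le1$. Averaging over the view, whose coordinates are independent, gives $\mathbf E\exp(\pm\theta\sum_iy_iU_i)\le(1+O(1/n))^n=O(1)$. Therefore
$$\Pr\Big[\Big|\sum_iy_iU_i\Big|>2m\sqrt{|B|n'}\Big]=O(e^{-2m}).\tag{5}$$
This event can be tested efficiently and $m=\mathrm{polylog}(k)$. By Lemma 6, (5) also holds in the real experiment.

Apply case 1 to each singleton outside $T_a$. A union bound over at most $2^m$ nodes gives the first assertion.

For the second, assume $\xi$ satisfies Lemma 5, and apply case 2 to each of the at most $2^m$ sets $B(a,a')$. With probability $1-o(1)$, all of them satisfy
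$$\sum_{\nu\in B(a,a')}S_\nu\ge\frac YR-2m\sqrt{Kn'},\qquad\text{where }Y=\sum_{i:\,2R\le|z_i|\le3R}y_i\,\mathrm{sgn}(z_i).\tag{6}$$

It remains to bound $Y$. Let $I=\{i:|z_i|\ge2R\}$ and $Y_0=\sum_{i\in I}y_i\,\mathrm{sgn}(z_i)$. With probability $1-o(1)$ we have $|I|\ge n/4$. An accurate run has $\|y-q(D(a))/R\|_1\le n/8$, and then $Y_0\ge n/8$.

In case 3 of Lemma 6, condition on the view and on $y$. Each $i\in I$ then has $|z_i|\le3R$ independently, with probability $R/(H-2R)\in[n'/n,3n'/n]$. If $Y_0\ge n/8$, then $Y$ has conditional mean at least $n'/8$ and variance at most $3n'$. By Chebyshev's inequality and Lemma 6, the event "$Y_0\ge n/8$ and $Y<n'/16$" has probability $o(1)$ in the real experiment.

When $Y\ge n'/16$, the right side of (6) exceeds $4mK\sqrt{n'}$. So one of the at most $K$ nodes of $B(a,a')$ is accused. ∎

We now use the privacy of $M$, with $\delta=\mathsf{negl}(k)$. Except with probability $4m^22^{-\lambda}=o(1)$, no string is a commitment to two different pairs. Restrict attention to setups that have this property and whose databases lie in $\mathcal H_k$.

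First, a leaf is accused with probability only $o(1)$. Fix the setup. If some leaf is accused, take the first one. Let $\mu_h$ be the pair of parity $h$ to which its $c_h$ commits, or $(h,0)$ if there is none, and put $\mathcal E=(\mu_1,\mu_2)$. The two pairs concern different positions. If $a$ disagrees with both, the leaf is outside $T_a$. Any $a$ can be made to disagree with both by changing at most two bits, and a quarter of all $a$ already do. So for each of the $m^2$ possible values $\mu$,
$$\Pr[\mathcal E=\mu]\le4e^{2\epsilon'}\Pr[\mathcal E=\mu\text{ and a node outside }T_a\text{ is accused}]+(1+e^{\epsilon'})\delta .$$
Summing over $\mu$, averaging over setups, and applying Lemma 7 proves the claim.

Second, let $\hat a$ be the first vector consistent with all accused nodes, or $0$ if there is none. Suppose the run is accurate, the conclusions of Lemma 7 hold, and no leaf is accused. Then $a$ is consistent with all accused nodes. No $a'$ far from $a$ is, because $B(a,a')$ contains an accused node that is not a leaf. So the Hamming distance $\mathsf d$ between $\hat a$ and $a$ is less than $\sqrt m$.

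For a fixed setup, however, $\hat a$ is a post-processing of the output of $M$. Flipping $a_i$ gives
$$\Pr[\mathsf d<\sqrt m,\ \hat a_i=a_i]\le e^{\epsilon'}\Pr[\mathsf d\le\sqrt m,\ \hat a_i\ne a_i]+\delta .$$
Summing over $i$ yields $(m-\sqrt m)\Pr[\mathsf d<\sqrt m]\le e^{\epsilon'}\sqrt m+m\delta$. Thus $\Pr[\mathsf d<\sqrt m]=o(1)$, and the run is accurate with probability $o(1)$. ∎

## A Proof of Lemma 2

Let $\phi$ be the one-dimensional density in the lemma at scale 1. For $0<t\le n$, take $s=C_1n^{-1/p}(n/t)^{1/\bar p}$, with $C_1$ a large constant. We first show that, for a suitable $\psi$,
$$\sup_{\|u\|_p\le1}\int\frac{\kappa(y-u)^2}{\psi(y)}\,dy\le2^t\qquad\text{and}\qquad\|Z\|_p=O\big((n/t)^{1/\bar p}(1+\ell/n)\big),\tag{7}$$
the latter except with probability $e^{-\ell}$.

**Finite $p$.** Take $\psi=\kappa$. Let $I(a)=\int\phi(z-a)^2/\phi(z)\,dz$, and let $\zeta$ have density $\phi$.

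If $|a|\le1$, then $A=|\zeta|^p-|\zeta-a|^p$ satisfies $|A|\le p|a|(|\zeta|+1)^{p-1}$. Hence
$$I(a)-1=\mathbf E(e^A-1)^2\le\mathbf E\big[A^2e^{2|A|}\big]=O(a^2).$$
If $|a|>1$, use $|z+a|^p\le\frac32|z|^p+O(|a|^p)$. Since $I(a)$ is a constant times $\int\exp(|z+a|^p-2|z|^p)\,dz$, we get $I(a)\le e^{O(|a|^p)}$.

In both cases $\ln I(a)=O(|a|^{\bar p}+|a|^p)$. For $\|u\|_p\le1$, Hölder's inequality and $t\le n$ give
$$\sum_i|u_i/s|^{\bar p}\le n^{1-\bar p/p}s^{-\bar p}=t/C_1^{\bar p},\qquad\sum_i|u_i/s|^p\le s^{-p}\le t/C_1^p .$$
Thus $\prod_iI(u_i/s)\le2^t$ for large $C_1$.

Finally, $\mathbf Ee^{|\zeta|^p/2}=2^{1/p}\le e$. By Markov's inequality, $\|Z/s\|_p^p\le2(n+\ell)$ except with probability $e^{-\ell}$. This proves (7).

**The case $p=\infty$.** Here $\|Z\|_\infty\le s$ always. Put $\eta=1/s\le1$ and $w=\phi+\eta^2\mathbf 1_{[-2,2]}$. Since $\sqrt\phi$ is Lipschitz, for $|a|\le\eta$ we have $|\phi(z-a)-w(z)|=O(\eta\sqrt{w(z)})$ on $[-2,2]$. Integrating over that interval,
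$$\int\frac{\phi(z-a)^2}{w(z)}\,dz=2-\int w+\int\frac{(\phi(z-a)-w(z))^2}{w(z)}\,dz\le1+O(\eta^2).$$
Normalizing $w$ costs a factor $1+4\eta^2$. Let $\psi$ be the $n$-fold product of the normalized $w$, at scale $s$. The integral in (7) is then at most $e^{O(n\eta^2)}\le2^t$ for large $C_1$.

**Choice of $t$.** If $n\ge\ell/32$, take $t=\ell/32$, and the lemma follows from (7).

Otherwise take $t=n$, and shrink both $Z$ and $\psi$ by the factor $\theta=2^{-\ell/(32n)}$. By the usual volume bound, the unit $L_p$ ball is covered by at most $(3/\theta)^n$ balls of radius $\theta$ centered in it. Replace $\psi$ by the average of its translates to those centers. The integral is now at most
$$(3/\theta)^n\,2^n=6^n\,2^{\ell/32}\le2^{\ell/8},$$
and the norm bound becomes $O(\theta(1+\ell/n))=O(2^{-\ell/(64n)})$.

In both cases the final scale lies in $[2^{-k},\mathrm{poly}(k)]$, and $\psi$ has expected norm $\mathrm{poly}(k)$. ∎
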